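# How Many Rates Does Age Minimization Need? A Fibonacci Law for Steep Error Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a status update link with ACK/NACK feedback, on which a packet sent with real-valued delay $d$ is lost independently with probability $p(d)$. The transmitter may implement only $K$ points of this error curve. One point suffices to minimize the mean delay. For the average age of information, we show that on any differentiable curve every finite table of interior points can be strictly improved.

We then find the price of a finite table for a class of steep convex curves, which includes exponential and Gaussian-tail curves. Take the transmission delay of the delay-optimal rate as the time unit, and suppose that its error probability $\varepsilon$ is sufficiently small. The delays used by the unrestricted optimal policy are dense in a Cantor set of dimension $\frac12+(1+o(1))\sqrt{\varepsilon/8}$. If $F_L\le K<F_{L+1}$, where $F_L$ is the $L$-th Fibonacci number, the best $K$ rates have excess age between $\frac1{2000}(\varepsilon/36)^L$ and $(8\varepsilon)^L$. For each fixed $K$ we find the exact leading term as $\varepsilon\to0$, together with a table and a threshold policy that attain it.

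**Keywords:** Age of Information, Rate Table, Markov Decision Process, Threshold Policy, Quantization

## 1 Introduction

*Age of information* is the time since the freshest update at a destination was generated [2]. The transmission rate affects it in two opposite ways: a faster packet is fresher on arrival, but it is more likely to be lost. Yao, Bedewy and Shroff [1] analyzed this tradeoff for two given rates. They proved that a threshold policy is age-optimal, and that it may use the rate with the larger mean delay.

Several other works choose rates or blocklengths to reduce age. In [3], a single blocklength is optimized. In [4, 5], integer blocklengths are adapted over time, for multiple sensors and under a power constraint, respectively. Threshold policies for two heterogeneous channels are derived in [6]. In [7], a finite set of blocklengths is given, and a constant schedule is shown to be suboptimal in general even without feedback. These works either optimize one rate or take the set of rates as an input. However, that set is itself a design choice, as in the following examples.

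*Modulation and coding tables:* A code family offers a whole curve of delay and error pairs, while a device implements and signals only a few of them.

*Outage control:* On a fading link with long packets, the rate can be tuned almost continuously, and each rate has its own outage probability.

This leads to two questions: *how much age is lost by keeping only $K$ rates, and which rates should be kept?* We are not aware of an earlier treatment. The closest general result concerns quantized actions in Markov decision processes (MDPs). Under regularity conditions it bounds the loss by order $1/K$ for scalar actions, and this order is attained in some MDPs [8]. Our contributions are as follows.

- On any differentiable error curve over an open interval, every finite table is strictly improved by one more rate (Theorem 1).
- For the steep convex curves of Section 2 with small $\varepsilon$, we solve the unrestricted problem. The optimal delay increases with age, and the delays actually used are dense in a Cantor set (Theorem 2).
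- For the same curves, we bound the excess age of the best $K$ rates from both sides, for all $K$ at once. For fixed $K$ we obtain its exact leading term. Its order in $\varepsilon$ improves precisely at $K=2,3,5,8,13,\dots$ (Theorem 3). The lower bounds cover every table and every causal policy.

The Fibonacci numbers have a simple source. Each failure in the recent history makes that history rarer by a factor of order $\varepsilon$. Each success reduces the influence of earlier events on the optimal rate by a factor of order $\varepsilon$, and hence reduces the cost of ignoring them by order $\varepsilon^2$. The relevant histories are therefore counted by strings with letter costs 1 and 2.

Counting such strings by Fibonacci trees is classical [9]. Ranking cells by probability times squared diameter comes from the quantization of self-similar measures [10], and our dimension calculation follows the theory of infinite iterated function systems [11]. The additional difficulty here is that the table changes both the ages and the error probabilities, so there is no fixed distribution to quantize.

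Section 2 gives the model and Section 3 the optimization problem. Section 4 contains the main results. Section 5 discusses discrete delays, and Section 6 evaluates the constants.

## 2 System Model

We use the model of [1], with its two rates replaced by an error curve $p:I\to(0,1]$ on an interval $I\subset(0,\infty)$. At stage $n=0,1,\dots$, the transmitter knows the age $a_n$, generates a fresh packet and selects a delay $d_n\in I$. Given the past and $d_n$,

$$a_{n+1}=\begin{cases}a_n+d_n&\text{with probability }p(d_n),\\ d_n&\text{otherwise.}\end{cases}$$

The next stage begins immediately. The *mean delay* of $d$ is $d/(1-p(d))$.

**Definition.** A family of error curves, indexed by $\varepsilon\downarrow0$, is *steep* if the following hold.

- **(S1)** $I=[d_{\min},\infty)$, and $p$ is convex and $C^2$. The time unit is chosen so that $d=1$ minimizes the mean delay, and $p(1)=\varepsilon$.
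- **(S2)** On every bounded interval, $P(x)\triangleq p(1+\varepsilon x)/\varepsilon$ is eventually defined and converges uniformly to $e^{-x}$, together with its first two derivatives.

Appendix A shows that, after rescaling time, the following curves on $t\ge1$ form steep families as $\gamma\to\infty$:

$$e^{-\gamma(t-1)},\qquad Q\big(\gamma(\sqrt t-1/\sqrt t)\big),\qquad Q\big(\gamma(1-1/t)\big).\tag{1}$$

Here $Q$ is the Gaussian tail function. These are an exponential error bound, the finite-blocklength normal approximation [12] at rates up to capacity, and the outage probability with Gaussian mutual information [13] at rates up to its mean. Appendix A also shows that $d_{\min}\to1$ in every steep family.

We call $x=(d-1)/\varepsilon$ the *offset* of $d$, and write $\bar x$ for its projection onto $[-1,1]$. All asymptotic notation refers to $\varepsilon\to0$. It is uniform in every other variable, including $K$ and the policy, unless that variable is declared fixed. Likewise, "small $\varepsilon$" means below a bound that depends only on the family.

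## 3 Optimization Problem

A policy $\pi$ is causal, may be randomized, and takes its delays in some compact subset of $I$. Its average age is

$$\bar\Delta(\pi)=\limsup_{N\to\infty}\frac{\sum_{n<N}\mathbb E[a_nd_n+d_n^2/2]}{\sum_{n<N}\mathbb E[d_n]}.$$

A *table* is a nonempty finite set $\mathcal D\subset I$. Let $\bar\Delta(\mathcal D)$ be the infimum of $\bar\Delta(\pi)$ over policies that use only $\mathcal D$, and let $\bar\Delta^*$ be the infimum over all policies.

*Problem (Rate table design).* Determine

$$\Gamma_K\triangleq\inf_{|\mathcal D|\le K}\bar\Delta(\mathcal D)-\bar\Delta^*.$$

We also write $\Gamma(\pi)=\bar\Delta(\pi)-\bar\Delta^*$. We evaluate policies through the slack in the optimality equation of the MDP. For a number $\beta$ and a Lipschitz function $h$, let

$$S(a,d)=(a-\beta)d+\tfrac12d^2+(1-p(d))h(d)+p(d)h(a+d)-h(a).\tag{2}$$

**Lemma 1.** *If $\bar\Delta(\pi)<\infty$, then*

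$$\bar\Delta(\pi)-\beta=\limsup_{N\to\infty}\frac{\sum_{n<N}\mathbb E\,S(a_n,d_n)}{\sum_{n<N}\mathbb E[d_n]}.$$

*Moreover, $\bar\Delta(\mathcal D)$ and $\bar\Delta^*$ do not depend on the initial age.*

*Proof.* The expected area under the age curve over $N$ stages is $O(N)$. The age climbs to $a_N$ at unit speed from a bounded value, so $\mathbb E[a_N^2]=O(N)$ and $\mathbb E\,h(a_N)=o(N)$. Summing (2) and telescoping gives the identity.

If the initial age is changed and the same decisions are kept, the area changes by a constant times the time spent before the first delivery. Half the square of that time is at most the area, so the expected change is $O(\sqrt N)$. ∎

## 4 Structure of the Optimal Policy and Table Design

### 4.1 No Finite Table Is Optimal

The first result needs neither convexity nor steepness.

**Theorem 1.** *Let $I$ be open and let $p:I\to(0,1)$ be differentiable. For every table $\mathcal D$ there is $d'\in I$ with $\bar\Delta(\mathcal D\cup\{d'\})<\bar\Delta(\mathcal D)$.*

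*Proof.* See Appendix B.

For the rest of Section 4, the family is steep and $\varepsilon$ is small. In particular $d_{\min}\ge0.9$, so we consider ages $a\ge0.9$.

### 4.2 Cantor Structure of the Optimal Policy

**Theorem 2.** *For a steep family and small $\varepsilon$, the following hold.*

*(i) There is a continuous, strictly increasing $\xi:[0.9,\infty)\to[-\frac12,0)$ such that the policy $d_n=1+\varepsilon\xi(a_n)$ attains $\bar\Delta^*$. Its error probability at age $a$ is $(1+o(1))\,\varepsilon\,(1+\frac1{2a})$.*

*(ii) Start this policy at the age satisfying $a=1+\varepsilon\xi(a)$. The closure of the set of delays that it uses with positive probability is a Cantor set of Hausdorff dimension $\frac12+(1+o(1))\sqrt{\varepsilon/8}$.*

We first solve the optimality equation. Its slack is governed by

$$B(x,y)\triangleq e^{-x}-e^{-y}+(x-y)e^{-y}=\int_y^x(x-t)e^{-t}\,dt.$$

On $[-1,1]^2$ both partial derivatives of $B$ are bounded by $e|x-y|$. Together with the integral form, this gives

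$$\tfrac16(x-y)^2\le B(x,y)\le2(x-y)^2,\qquad \sqrt B\text{ is 4-Lipschitz in each argument.}\tag{3}$$

**Proposition 1.** *There exist $\beta$, a Lipschitz $h$ and $\xi:[0.9,\infty)\to[-\frac12,0)$ with the following properties, where $s(a,x)\triangleq S(a,1+\varepsilon x)/\varepsilon$.*

*(a) $e^{-\xi(a)}=1+\frac{1+o(1)}{2a}$, and $\xi(a')-\xi(a)=(1+o(1))\int_a^{a'}\frac{dt}{t(2t+1)}$.*

*(b) $s(a,x)=(1+o(1))\,a\,B(x,\xi(a))$ for $|x|\le1$.*

*(c) $s(a,x)\ge s(a,\bar x)+|x-\bar x|$ whenever $1+\varepsilon x\in I$.*

*Proof.* See Appendix C.

Next we follow the policy between deliveries. For $y\in Y\triangleq[-\frac12,0]$, define

$$A_1(y)=1+\varepsilon y,\qquad A_{\ell+1}=A_\ell+1+\varepsilon\,\xi(A_\ell),\qquad f_\ell=\xi\circ A_\ell .$$

Thus $f_\ell(y)\in Y$ is the offset chosen after a delivery with offset $y$ followed by $\ell-1$ failures. Put

$$\theta_\ell=1+\frac1{2\ell},\qquad\lambda_\ell=\frac1{\ell(2\ell+1)}.$$

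**Lemma 2.** *On $Y$ we have $f_\ell=-\ln\theta_\ell+o(1)$, and all difference quotients of $f_\ell$ equal $(1+o(1))\varepsilon\lambda_\ell$. In particular, $f_\ell$ is $\varepsilon$-Lipschitz. If $k<\ell$, then $f_\ell(y')-f_k(y)\ge\lambda_\ell/2$ for all $y,y'\in Y$.*

*Proof.* We have $(1-\varepsilon)\ell\le A_\ell\le\ell$. By Proposition 1(a), the difference quotients of $A_\ell$ are $\varepsilon\prod_{i<\ell}(1+O(\varepsilon/i^2))=(1+o(1))\varepsilon$. Hence $A_\ell(y')-A_{\ell-1}(y)=1+O(\varepsilon)$. All claims now follow from Proposition 1(a). ∎

A *word* is a sequence $u=(u_1,u_2,\dots)$ of positive integers, all but finitely many equal to 1. We omit trailing ones, and write $(1)$ for the all-ones word. Let $y^\circ$ be the fixed point of $f_1$. The *point* of $u$ is

$$y(u)=f_{u_1}\circ\cdots\circ f_{u_m}(y^\circ)\quad\text{for any sufficiently large }m.$$

By Lemma 1 we may take $a_0=1+\varepsilon y^\circ$. We regard all stages $n<0$ as deliveries with offset $y^\circ$. Let $n-\ell_n$ be the last successful stage before $n$. The *history word* at stage $n$ lists the gaps between successes backwards in time: $u_1=\ell_n$, $u_2=\ell_{n-u_1}$, and so on. The policy of Theorem 2 always chooses the point of the current history word.

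*Proof of Theorem 2.* By Proposition 1, $S\ge0$, with equality at the offset $\xi(a)$. At that offset the error probability is at most $2\varepsilon$, so the policy has finite average age. Lemma 1 shows that it is optimal and that $\bar\Delta^*=\beta$. The rest of (i) follows from Proposition 1(a) and (S2).

For (ii), every word occurs with positive probability. Let $\Lambda$ be the closure of the set of all points. The intervals $f_\ell(Y)$ are disjoint and accumulate only at 0, so

$$\Lambda=\{0\}\cup\bigcup_\ell f_\ell(\Lambda).$$

Appending $1,\dots,1,2$ to a word moves its point by an arbitrarily small positive amount. Hence $\Lambda$ has no isolated points.

Choose $\varepsilon_\pm=(1+o(1))\varepsilon$ so that the difference quotients of each $f_\ell$ lie in $[\varepsilon_-\lambda_\ell,\varepsilon_+\lambda_\ell]$. Let $t_\pm\in(\frac12,1)$ solve $\sum_\ell(\varepsilon_\pm\lambda_\ell)^t=1$. Apart from a countable set, $\Lambda$ is covered for every $m$ by the intervals $f_{u_1}\circ\cdots\circ f_{u_m}(Y)$. This gives $\dim_H\Lambda\le t_+$.

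For the reverse bound we use [14, Proposition 9.7]. It states that if finitely many contractions have lower Lipschitz constants $b_i>0$ and map their attractor to disjoint sets, then the attractor has Hausdorff dimension at least the root $t$ of $\sum b_i^t=1$. Applying this to $f_1,\dots,f_k$ and letting $k\to\infty$ gives $\dim_H\Lambda\ge t_-$.

Finally, $\sum_\ell\lambda_\ell^t=2^{-t}/(2t-1)+O(1)$ on $(\frac12,1]$. Therefore $2t_\pm-1=(1+o(1))(\varepsilon/2)^{t_\pm}$. This is $O(\sqrt\varepsilon)$, and substituting back gives $2t_\pm-1\sim\sqrt{\varepsilon/2}$. Since its dimension is below 1, $\Lambda$ contains no interval, so it is a Cantor set. ∎

### 4.3 Table Design

For a word $u$, let $m(u)$ be the last index with $u_i>1$, with $m((1))=1$. Define its number of failures and its *rank* by

$$\nu(u)=\sum_i(u_i-1),\qquad r(u)=\nu(u)+2m(u)-1.$$

Let $F_1=F_2=1$ and $F_{L+1}=F_L+F_{L-1}$. A word of rank $r\ge2$ corresponds to the composition $(u_1+1,\dots,u_{m-1}+1,u_m)$ of $r$ into parts of size at least 2. There are $F_{r-1}$ such compositions. Hence **exactly $F_L$ words have rank less than $L$**, for $L\ge2$.

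For a word $v$, let $\omega(v)=\prod_i\prod_{1\le t<v_i}\theta_t$. For $v\ne(1)$ and $m=m(v)$, define the *weight*

$$c(v)=\omega(v)\big(v_1+\tfrac12\big)\times\begin{cases}e^{g}-1-g,&m=1,\\ g^2/2,&m\ge2,\end{cases}\qquad g=\Big(\prod_{i<m}\lambda_{v_i}\Big)\ln\frac{\theta_{v_m-1}}{\theta_{v_m}}.\tag{4}$$

The weights do not depend on the error curve.

> **Algorithm 1: Fibonacci rate table**
> 1. Given $K\ge1$, find $L\ge2$ with $F_L\le K<F_{L+1}$.
> 2. Select all words of rank less than $L$, and the $K-F_L$ heaviest words of rank $L$. Let $\mathcal X$ be the set of their points.
> 3. At age $a$, use the delay $1+\varepsilon x$, where $x$ is the smallest minimizer of $B(x,\xi(a))$ over $\mathcal X$.

For $x<x'$, the difference $B(x',y)-B(x,y)$ decreases in $y$. Step 3 is therefore a threshold policy, with at most $K-1$ age thresholds. The function $\xi$ is the limit of the geometrically convergent iteration in Appendix C.

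**Theorem 3.** *Consider a steep family, and let $F_L\le K<F_{L+1}$ with $L\ge2$.*

*(i) There is $\varepsilon_0>0$, independent of $K$, such that for $\varepsilon<\varepsilon_0$,*

$$\frac1{2000}\Big(\frac{\varepsilon}{36}\Big)^L\le\Gamma_K\le(8\varepsilon)^L.$$

*(ii) For fixed $K$, as $\varepsilon\to0$,*

$$\Gamma_K=(C_K+o(1))\,\varepsilon^L,$$

*where $C_K>0$ is the sum of the $F_{L+1}-K$ smallest weights among words of rank $L$.*

*Algorithm 1 achieves the upper bound in (i) and the asymptotics in (ii).*

Let $\varphi$ be the golden ratio, so that $L=\log_\varphi K+O(1)$. Part (i) also describes a fixed curve with $\varepsilon<\varepsilon_0$. As $K\to\infty$, every limit point of $\ln(1/\Gamma_K)/\ln K$ lies between $\log_\varphi\frac1{8\varepsilon}$ and $\log_\varphi\frac{36}\varepsilon$.

### 4.4 Proof of Theorem 3

We first compare an arbitrary policy with the optimal one along the same ACK/NACK sequence. We then locate the points of the words, and finally prove the upper and lower bounds.

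Let $x_n$ be the offset chosen by a policy, and let $y_n$ be the point of its history word. Define

$$\delta_n=\ell_nB(\bar x_n,y_n)+|x_n-\bar x_n|,\qquad\bar\delta=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\,\delta_n.$$

For a finite $\mathcal X\subset[-1,1]$, write $B_{\mathcal X}(y)=\min_{x\in\mathcal X}B(x,y)$.

**Lemma 3.** *(i) Every policy with $\Gamma(\pi)\le\varepsilon$ satisfies $\Gamma(\pi)\ge(1-o(1))\,\varepsilon\bar\delta$.*

*(ii) For any nonempty finite $\mathcal X\subset[-1,1]$, the policy in Step 3 satisfies*

$$\Gamma(\pi)\le(1+o(1))\,\varepsilon\,\sup_n\mathbb E[\ell_nB_{\mathcal X}(y_n)].$$

*Proof.* See Appendix D.

We order words lexicographically.

**Lemma 4.** *Let $u<v$ have rank at most $L$ and first differ at index $j$. Then:*

*(a) $y(v)-y(u)\ge3^{-L-1}\varepsilon^{j-1}$.*

*(b) $\nu(v)+2(j-1)\le L-1$, with equality only if $r(v)=L$ and $m(v)=j$.*

*(c) $\nu(u)+2(j-1)\le L-2$.*

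*Proof.* Since $v_j\ge2$, we have $m(v)\ge j$. Lemma 2 gives $y(v)-y(u)\ge\varepsilon^{j-1}\prod_{i\le j}(\lambda_{v_i}/2)$. Now $\lambda_\ell/2\ge3^{-\ell-1}$ and $\sum_{i\le j}(v_i+1)\le r(v)+1$, which proves (a).

Part (b) follows from the identity $\nu(v)+2(j-1)=r(v)-1-2(m(v)-j)$. If $m(u)>j$, the same identity for $u$ gives (c). Otherwise $\nu(u)<\nu(v)$, and (c) follows from (b). ∎

The next lemma identifies $c(v)$ as the cost of leaving $v$ out of the table.

**Lemma 5.** *Fix $v\ne(1)$, $m=m(v)$ and $1\le t<v_m$. Let $y$ be the point of any word beginning with $(v_1,\dots,v_m)$. Let $x$ be within $o(\varepsilon^{m-1})$ of the point of a word beginning with $(v_1,\dots,v_{m-1},t)$. Then*

$$\omega(v)\,\varepsilon^{\nu(v)}\,v_1B(x,y)\ge(c(v)-o(1))\,\varepsilon^{r(v)-1},$$

*with asymptotic equality if $t=v_m-1$.*

*Proof.* By Lemma 2,

$$y-x=(1+o(1))\,\varepsilon^{m-1}\Big(\prod_{i<m}\lambda_{v_i}\Big)\ln\frac{\theta_t}{\theta_{v_m}},\qquad v_1e^{-y}\to v_1+\tfrac12.$$

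Substitute into $B(x,y)=e^{-y}\big(e^{y-x}-1-(y-x)\big)$ and use $\theta_t\ge\theta_{v_m-1}$. ∎

#### Upper bounds

Run Algorithm 1. Its offsets lie in $Y$, so every stage fails with conditional probability at most $2\varepsilon$.

If the history word at stage $n$ is selected, then $B_{\mathcal X}(y_n)=0$. Otherwise, let $v=(v_1,\dots,v_m)$ be its shortest prefix that ends in an entry greater than 1 and is not selected. Then $r(v)\ge L$, and the word $(v_1,\dots,v_{m-1},1)$ is selected. The point of that word is within $\varepsilon^{m-1}$ of $y_n$. By (3),

$$\ell_nB_{\mathcal X}(y_n)\le2r(v)\,\varepsilon^{2(m-1)}.$$

A history beginning with $v$ has failures at $\nu(v)$ prescribed stages, so it has probability at most $(2\varepsilon)^{\nu(v)}$. There are at most $2^{r-2}$ words of rank $r\ge2$. Together they contribute at most

$$2^{r-2}\cdot2r(2\varepsilon)^{r-1}\le(8\varepsilon)^{r-1}\tag{5}$$

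to $\mathbb E[\ell_nB_{\mathcal X}(y_n)]$. The sum over $r\ge L$ is at most $2(8\varepsilon)^{L-1}$. Lemma 3(ii) gives the upper bound in (i).

Now fix $K$. By (5), ranks above $L$ contribute $O(\varepsilon^L)$. For $t<L$, the word $(t)$ is selected. Hence, at a stage with $\ell_n=t$, both $\xi(a_n)$ and the chosen offset equal $-\ln\theta_t+o(1)$, and the failure probability is $(\theta_t+o(1))\varepsilon$.

It follows that an unselected word $v$ of rank $L$ is a prefix of the history with probability at most $(\omega(v)+o(1))\varepsilon^{\nu(v)}$. Decreasing $v_m$ by one gives a word of smaller rank, which is selected. By Lemma 5, $v$ contributes at most $(c(v)+o(1))\varepsilon^{L-1}$. Summing and applying Lemma 3(ii) gives $\Gamma_K\le(C_K+o(1))\varepsilon^L$.

#### Lower bounds

Consider any policy with a table of size at most $K$. We may assume $\Gamma(\pi)\le\varepsilon$. Let $\mathcal X$ consist of the projections of its offsets onto $[-1,1]$, and let $\mathcal U$ be the set of the $F_{L+1}$ words of rank at most $L$. Assign to each $u\in\mathcal U$ a minimizer $z_u\in\mathcal X$ of $B(\cdot,y(u))$, and put $b_u=B(z_u,y(u))$.

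*Step 1: Frequencies of histories.* Let $E_n(u)$ be the event that the history word at stage $n$ agrees with $u$ in its first $2L$ entries. These events are disjoint for $u\in\mathcal U$. On $E_n(u)$ we have $\ell_n=u_1$ and $|y_n-y(u)|\le\varepsilon^{2L}$. With $\operatorname{fr}(u)=\liminf_N\frac1N\sum_{n<N}\mathbb P(E_n(u))$, (3) gives

$$\bar\delta\ge\sum_{u\in\mathcal U}\operatorname{fr}(u)\,u_1\big(\sqrt{b_u}-4\varepsilon^{2L}\big)_+^2.\tag{6}$$

A policy could try to make these histories rare, so we bound their frequencies from below. For $0<\eta\le\frac12$, call stage $n$ *bad* if $|x_n-y_n|>\eta$. A bad stage has $\delta_n\ge\eta^2/6$. At any other stage with $\ell_n=t$, the conditional probability of success is at least $1-3\varepsilon$, and that of failure is at least $(1-o(1))e^{-\eta}\theta_t\varepsilon$.

The event $E_n(u)$ prescribes $M=2L+\nu(u)\le3L$ consecutive outcomes, the first of which is a success. Let $\kappa_1,\dots,\kappa_M\le1$ be the corresponding lower bounds, in time order. For $n\ge M$, let $H_i$ be the probability that the first $i$ outcomes match, with $H_0=1$. Then

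$$H_i\ge\kappa_i\big(H_{i-1}-\mathbb P(\text{the $i$-th of these stages is bad})\big).$$

Iterating and averaging over $n$ yields

$$\operatorname{fr}(u)\ge\prod_{i\le M}\kappa_i-\frac{18L\,\kappa_M\,\bar\delta}{\eta^2}.\tag{7}$$

*Step 2: The bound for all $K$.* Suppose that $\bar\delta<36^{-L}\varepsilon^{L-1}/1800$, and take $\eta=\frac12$. The product in (7) is at least $2^{-L}(\varepsilon/2)^{\nu(u)}$. Since $\nu(u)\le L-1$, we obtain

$$\operatorname{fr}(u)\ge\tfrac12\,4^{-L}\varepsilon^{\nu(u)}\quad\text{for all }u\in\mathcal U.$$

Because $K<F_{L+1}$, two words of $\mathcal U$ are assigned the same offset. Let $j$ be the first index at which they differ. By Lemma 4(a) and (3), one of them, say $u$, has $\sqrt{b_u}\ge3^{-L}\varepsilon^{j-1}/15$. For small $\varepsilon$, subtracting $4\varepsilon^{2L}$ removes at most half of this bound. Then (6) and Lemma 4(b),(c) give

$$\bar\delta\ge\frac{36^{-L}\varepsilon^{\nu(u)+2(j-1)}}{1800}\ge\frac{36^{-L}\varepsilon^{L-1}}{1800},$$

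a contradiction. Lemma 3(i) now proves the lower bound in (i).

*Step 3: The exact constant.* Fix $K$. By the upper bound, it suffices to consider policies with $\Gamma(\pi)\le2(8\varepsilon)^L$. For these, $\bar\delta=O(\varepsilon^{L-1})$.

Take $\eta=\varepsilon^{1/4}$ in (7). The product is $(\omega(u)-o(1))\varepsilon^{\nu(u)}$, and the subtracted term is $O(\kappa_M\varepsilon^{L-3/2})$. This term is $o(\varepsilon^{\nu(u)})$ if $\nu(u)\le L-2$. The only other case is $u=(L)$. There the last prescribed outcome is a failure, so $\kappa_M=O(\varepsilon)$ and the term is again negligible. Thus (6) becomes

$$\bar\delta\ge(1-o(1))\sum_{u\in\mathcal U}\omega(u)\,\varepsilon^{\nu(u)}u_1b_u-O(\varepsilon^{2L}).\tag{8}$$

In particular,

$$|z_u-y(u)|^2=O(\varepsilon^{L-1-\nu(u)})\quad\text{for all }u\in\mathcal U.\tag{9}$$

Suppose that $u<v$ share an offset $z$ and first differ at index $j$. By (9) and Lemma 4(c), $|z-y(u)|=o(\varepsilon^{j-1})$. By Lemma 4(a), $|z-y(v)|$ is then at least a positive constant times $\varepsilon^{j-1}$. Now (9) forces equality in Lemma 4(b), so $r(v)=L$ and $m(v)=j$. Lemma 5, with $t=u_j$, shows that the term of $v$ in (8) is at least $(c(v)-o(1))\varepsilon^{L-1}$.

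At least $F_{L+1}-K$ words of $\mathcal U$ share their offset with a smaller word. Each of them has rank $L$ and contributes its full weight. Hence $\bar\delta\ge(C_K-o(1))\varepsilon^{L-1}$, and Lemma 3(i) completes the proof. ∎

## 5 A Discussion on Discrete Delays

As in [1], delays in our model are real numbers. Theorem 3(ii) also holds for tables restricted to a grid of spacing $o(\varepsilon^{(L+1)/2})$, with the excess still measured from $\bar\Delta^*$.

The lower bound is immediate. For the upper bound, round the table of Algorithm 1 to the grid. This changes $\sqrt{B_{\mathcal X}}$ by $o(\varepsilon^{(L-1)/2})$ and preserves the failure probability estimates used above. Since $\mathbb E\,\ell_n\le2$, Minkowski's inequality shows that the leading term is unchanged.

In the outage model, $\gamma$ does not depend on the packet size, so long packets provide such a grid. In the normal approximation, the grid of integer blocklengths is tied to $\gamma$, and rounding can dominate the higher orders. We make no claim for grids that violate the spacing condition.

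## 6 Numerical Results

Table 1 evaluates the closed form (4). Its entries are the same for every steep family.

**Table 1: Leading term of the excess age**

| $K$ | Word added | Most recent outcomes, oldest first | Leading term of $\Gamma_K$ |
|---|---|---|---|
| 1 | (1) | only successes | $0.0663\,\varepsilon^2$ |
| 2 | (2) | F | $0.0160\,\varepsilon^3$ |
| 3 | (3) | FF | $0.0107\,\varepsilon^4$ |
| 4 | (4) | FFF | $0.00416\,\varepsilon^4$ |
| 5 | (1,2) | FS | $0.00512\,\varepsilon^5$ |
| 6 | (5) | FFFF | $0.00168\,\varepsilon^5$ |
| 7 | (2,2) | FSF | $0.000744\,\varepsilon^5$ |

Here F is a failure, S is a success, and each pattern follows a long run of successes.

The row $K=2$ shows how to choose the two rates of [1] on a steep curve. An asymptotically optimal pair has error probabilities $(\frac32+o(1))\varepsilon$ and $(\frac54+o(1))\varepsilon$, so both rates are faster than the delay-optimal one.

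The first four rates correspond to the number of consecutive failures. The fifth is used immediately after a successful retry. That retry was slightly slower than usual, so it leaves a slightly larger age.

## 7 Conclusion

We studied which rates an age-minimizing transmitter should implement. On a differentiable error curve over an open interval, no finite table is optimal. On steep convex curves with small $\varepsilon$, the optimal delays are dense in a Cantor set, and the best $K$ rates gain one power of $\varepsilon$ each time $K$ reaches a Fibonacci number. A threshold policy attains the exact leading term for every fixed $K$. We have not computed $\varepsilon_0$, and the decay of $\Gamma_K$ on curves that are not steep remains open.

## A Properties and Examples of Steep Families

The first-order condition for the mean delay at $d=1$ is

$$p'(1)=P'(0)=-(1-\varepsilon).\tag{10}$$

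For fixed $M>0$, (S2) gives $p'(1-\varepsilon M)\le-e^M/2$ eventually. Convexity and $0<p\le1$ then give $1-d_{\min}\le\varepsilon M+2e^{-M}$. Hence $d_{\min}\to1$.

For each curve in (1), the minimum mean delay tends to 1 as $\gamma\to\infty$. So its minimizer $t_*$ tends to 1, and the error probability $\varepsilon$ there tends to 0. In particular, $t_*>1$ eventually. Rescale time by $d=t/t_*$. The exponential curve is convex, and (10) gives $P(x)=e^{-(1-\varepsilon)x}$ wherever this is at most $1/\varepsilon$.

The other two curves have the form $Q(z(d))$, where $z$ is concave and increasing, $z(d_{\min})=0$, and $z''/z'$ is uniformly bounded on $[d_{\min},2]$. They are convex because $Q$ is convex and decreasing on $[0,\infty)$.

Let $\phi$ be the Gaussian density and let $z_*=z(1)$, which tends to infinity. From (10) and $Q(z_*)\sim\phi(z_*)/z_*$ we get $\varepsilon z'(1)\sim1/z_*$. Hence $(1-d_{\min})/\varepsilon\sim z_*^2\to\infty$, and $z(1+\varepsilon x)=z_*+(1+o(1))x/z_*$ for bounded $x$. Therefore

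$$P'(x)=-\phi(z)z'\to-e^{-x},\qquad P''(x)=\varepsilon\,\phi(z)z'\,(zz'-z''/z')\to e^{-x},$$

uniformly for bounded $x$. Since $P(0)=1$, (S2) follows.

## B Proof of Theorem 1

Write $\mathcal D=\{d_1,\dots,d_K\}$, $q=1-p$, $p_i=p(d_i)$, $q_i=q(d_i)$ and $\mu_i=d_i/q_i$. Let $\mu=\min_i\mu_i$.

*Step 1: The optimality equation.* Let $\mathcal H$ be the set of functions on $[0,\infty)$ with $h(0)=0$ and all difference quotients in $[\mu,\max_i\mu_i]$. It is convex and compact under locally uniform convergence. For $h\in\mathcal H$, take $\beta=\min_i(d_i/2+h(d_i)/d_i)$ in (2).

The map $h\mapsto h+\min_iS(\cdot,d_i)$ is continuous, and its image vanishes at 0. It also preserves the slope bounds, because $d_i=q_i\mu_i$. By the Schauder–Tychonoff theorem it has a fixed point $h$. Thus $\min_iS(a,d_i)=0$ for all $a$, and $\beta=\bar\Delta(\mathcal D)$ by Lemma 1.

*Step 2: $h$ is eventually affine.* Let $H_i(a)=\mu_ia+\alpha_i$, where

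$$\alpha_i=h(d_i)+\mu_i(d_i/2-\beta+p_i\mu_i).$$

Choose $j$ to minimize $(\mu_j,\alpha_j)$ lexicographically. Direct substitution gives

$$(a-\beta)d_i+\tfrac12d_i^2+q_ih(d_i)+p_iH_j(a+d_i)-H_j(a)=(H_i-H_j)(a)-p_i(H_i-H_j)(a+d_i).$$

The right side is zero for $i=j$, and is nonnegative for every $i$ once $a$ is large. Comparing with Step 1, we get $|h-H_j|(a)\le\max_ip_i|h-H_j|(a+d_i)$ for all large $a$. Both functions grow at most linearly, so iteration gives $h=H_j$ on some $[a',\infty)$.

*Step 3: A delay with negative slack.* For $a\ge a'$ and $d\in I$,

$$S(a,d)=a\big(d-\mu q(d)\big)-\beta d+\tfrac12d^2+q(d)\big(h(d)-\alpha_j\big)+\mu d\,p(d).$$

If some $d'$ satisfies $d'<\mu q(d')$, then $S(a,d')\to-\infty$ as $a\to\infty$.

Otherwise $d_j$ minimizes $d-\mu q(d)$, so $q'(d_j)=1/\mu$. Using $S(a,d_j)=0$ and $h(d_j-t)\le h(d_j)-\mu t$, we obtain, as $t\downarrow0$,

$$S(a,d_j-t)\le-t\Big[-\beta+d_j+\frac{h(d_j)-\alpha_j}{\mu}+p_j\mu\Big]+o(t)=-\frac{d_j}2\,t+o(t).$$

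This is uniform for bounded $a\ge a'$.

In either case there are a delay $d'$ and a closed interval $W$ on which $S(\cdot,d')$ is bounded above by a negative constant. We can take $W$ to have length $\max_id_i$ and to lie above all delays in $\mathcal D\cup\{d'\}$.

*Step 4: Improvement.* Use $d'$ when the age is in $W$, and otherwise use a delay of $\mathcal D$ with zero slack. From any age, one success followed by a bounded number of failures leads into $W$. This has probability bounded away from zero, so $W$ is visited with positive frequency. By Lemma 1, the average age is less than $\beta$. ∎

## C Proof of Proposition 1

Let $\mu=1/(1-\varepsilon)$ and $G(x)=x+\mu(P(x)-1)$. The function $G$ is convex, and $G(0)=G'(0)=0$ by (10). Integrating (S2) on $[-1,1]$ gives

$$G''=(1+o(1))e^{-x},\qquad G'=(1+o(1))(1-e^{-x}),\qquad G=(1+o(1))(e^{-x}-1+x).$$

We look for $h(a)=\mu a+\varepsilon w(a)$ and $\beta=\mu+\frac12+\varepsilon w(1)$. With $d=1+\varepsilon x$, substitution in (2) gives $s(a,x)=\Phi_w(a,x)-w(a)$, where

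$$\Phi_w=aG(x)+\frac x2+R_w,$$

$$R_w=\frac{\varepsilon x^2}2-\varepsilon x\,w(1)+[w(d)-w(1)]+\varepsilon P(x)[w(a+d)-w(d)].$$

Define $(Tw)(a)=\min_{|x|\le1}\Phi_w(a,x)$. Let $\mathcal W$ be the set of $C^2$ functions on $[0.9,\infty)$ with $|w|\le1$ and $|w'(a)|,|w''(a)|\le1/a$. Below, subscripts $a$ and $x$ denote partial derivatives.

*Step 1: $T$ preserves $\mathcal W$.* For $w\in\mathcal W$ and $|x|\le1$,

$$R,\ R_x,\ R_{xx}=O(\varepsilon),\qquad R_a,\ R_{ax},\ R_{aa}=O(\varepsilon/a).$$

Hence $\Phi_{xx}=(1+o(1))ae^{-x}$. Also $\Phi_x(a,0)>0$, and $\Phi_x(a,-\frac12)<0$ because $0.9(\sqrt e-1)>\frac12$. The minimizer $\xi_w(a)$ is therefore unique, lies in $(-\frac12,0)$, and is $C^1$ in $a$.

At the minimizer, $aG'(\xi_w)=-\frac12+O(\varepsilon)$, and so $\Phi_{ax}=-(1+o(1))/(2a)$. It follows that

$$e^{-\xi_w}=1+\frac{1+o(1)}{2a},\qquad\xi_w'=-\frac{\Phi_{ax}}{\Phi_{xx}}=\frac{1+o(1)}{a(2a+1)}.\tag{11}$$

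Taylor's formula with integral remainder gives

$$\Phi_w(a,x)-(Tw)(a)=(1+o(1))\,a\,B(x,\xi_w(a)),\qquad|x|\le1.\tag{12}$$

Moreover, $|Tw|\le\frac14+O(\varepsilon)$ and $0\le G(\xi_w)\le(1+o(1))/(8a^2)$, while

$$(Tw)'=G(\xi_w)+O(\varepsilon/a),\qquad(Tw)''=-\frac{1+o(1)}{2a^2(2a+1)}+O(\varepsilon/a).$$

Thus $Tw\in\mathcal W$ for small $\varepsilon$.

*Step 2: Convergence.* Let $\|w\|=\sup|w|+\sup|w'|$. For $w,\tilde w\in\mathcal W$, the difference $R_w-R_{\tilde w}$ and its first partial derivatives are $O(\varepsilon\|w-\tilde w\|)$. Since $\Phi_{xx}$ is bounded away from zero, the same bound holds for $\xi_w-\xi_{\tilde w}$. Since $(Tw)'=\Phi_a(a,\xi_w)$ and $\Phi_{ax}$ is bounded,

$$\|Tw-T\tilde w\|=O(\varepsilon\|w-\tilde w\|).$$

The iterates $T^k0$ therefore converge geometrically to some $w$, and their minimizers converge uniformly to some $\xi$. Passing to the limit in (12) and in (11), with the derivative estimate in integrated form, proves (a) and (b).

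*Step 3: Large offsets.* Let $|x|>1$. We have $|w|\le1$, $|w'|\le1/0.9$ and $x^2\ge\bar x^2$. Also, $|P(x)-P(\bar x)|\le G(x)-G(\bar x)+|x-\bar x|$. These give

$$s(a,x)-s(a,\bar x)\ge(a-2\varepsilon)\,[G(x)-G(\bar x)]+\tfrac12(x-\bar x)-5\varepsilon|x-\bar x|.$$

By convexity, $G(x)-G(\bar x)\ge G'(\bar x)(x-\bar x)$. Both $0.9(1-e^{-1})+\frac12$ and $0.9(e-1)-\frac12$ exceed 1, which proves (c). ∎

## D Proof of Lemma 3

By the definitions,

$$a_n=\sum_{i=1}^{\ell_n}(1+\varepsilon x_{n-i}),\qquad y_n=\xi\Big(\sum_{i=1}^{\ell_n}(1+\varepsilon y_{n-i})\Big).$$

Both sums are at least $0.9\ell_n$. Put $\rho_n=\sqrt{\ell_n}\,|\xi(a_n)-y_n|$, and let $C$ denote absolute constants. Proposition 1(a) gives

$$\rho_n\le C\min\Big\{1,\ \varepsilon\sum_{i\ge1}i^{-3/2}|x_{n-i}-y_{n-i}|\Big\}.$$

Split $|x-y|\le|\bar x-y|+|x-\bar x|$, and use $\min\{1,b+b'\}^2\le2b^2+2b'$ for $b,b'\ge0$. The Cauchy–Schwarz inequality and (3) then give

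$$\rho_n^2\le C\varepsilon\sum_{i\ge1}i^{-3/2}\delta_{n-i}.$$

Since $\delta_n=0$ for $n<0$, on every sample path

$$\sum_{n<N}\rho_n^2\le C\varepsilon\sum_{n<N}\delta_n.\tag{13}$$

Let $\sigma_n=\ell_nB(\bar x_n,\xi(a_n))+|x_n-\bar x_n|$. By (3), $|\sqrt{\sigma_n}-\sqrt{\delta_n}|\le4\rho_n$. Minkowski's inequality and (13) yield

$$\sum_{n<N}\sigma_n=(1+O(\sqrt\varepsilon))\sum_{n<N}\delta_n.\tag{14}$$

(i) We have $a_n\ge d_{\min}\ell_n$ and $d_{\min}\to1$. Proposition 1(b),(c) therefore gives $s(a_n,x_n)\ge(1-o(1))\sigma_n$. Also, $d_n\le1+\varepsilon+\varepsilon\delta_n$. By Lemma 1 and (14),

$$\Gamma(\pi)\ge(1-o(1))\frac{\varepsilon\bar\delta}{1+\varepsilon+\varepsilon\bar\delta},$$

where the fraction is read as 1 if $\bar\delta=\infty$. If $\Gamma(\pi)\le\varepsilon$, this forces $\bar\delta\le2$, and (i) follows.

(ii) All offsets lie in $[-1,1]$, so the average age is finite, $d_n=1+O(\varepsilon)$, and $s(a_n,x_n)=(1+o(1))\sigma_n$. By the choice of $x_n$ and (3),

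$$\sqrt{\sigma_n}=\sqrt{\ell_nB_{\mathcal X}(\xi(a_n))}\le\sqrt{\ell_nB_{\mathcal X}(y_n)}+4\rho_n.$$

By (13) and (14), $\sum_{n<N}\rho_n^2=O(\varepsilon)\sum_{n<N}\sigma_n$. Minkowski's inequality now gives

$$\sum_{n<N}\sigma_n\le(1+O(\sqrt\varepsilon))\sum_{n<N}\ell_nB_{\mathcal X}(y_n).$$

Taking expectations and applying Lemma 1 proves (ii). ∎
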